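# Description Length and the Query Complexity of Approximate Nash Equilibria in Many-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an $n$-player, $m$-action game is known to lie in a given class of at most $2^p$ games. Goldberg and Roth showed that $O(nmp\log p/\epsilon)$ randomized payoff queries suffice to find an $\epsilon$-well-supported Nash equilibrium. We determine how far this bound can be improved. For the worst class, the randomized query complexity is $\Theta\big(\frac{nmp}{\epsilon\log(nm/\epsilon)}\big)$. For ordinary $\epsilon$-Nash equilibrium it is $\Theta\big(\frac{mp}{\epsilon\log(m/\epsilon)}\big)$, which separates the two solution concepts. The lower bounds assume that $\epsilon\le10^{-4}$, that $p\ge16\log(nm/\epsilon)$, and that $pm/\epsilon\le 2^{c_0n/\log n}$ for a small constant $c_0$.

We also remove the need for randomness. If in addition $\log^2p\le nm$, the deterministic query complexity of $\epsilon$-well-supported Nash equilibrium is $\Theta(nmp/\epsilon)$.

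## 1 Preliminaries

This paper studies how the number of payoff queries needed to solve a game depends on the length of the game's description. An algorithm is given a class $\mathcal G$ of games, one of which is the unknown target $G^*$. It may query any pure profile and learn every player's payoff there. Only queries are counted, and computation is free.

For unrestricted games, approximate Nash equilibria require exponentially many queries. Goldberg and Roth [7, Theorem 5] showed that this cannot happen for games with short descriptions. Their algorithm proposes about one candidate equilibrium per bit of the description and verifies each candidate by sampling. Its cost is therefore the *product* of the description length and the cost of verification. One might hope to share work between the verifications, so that the two quantities add. We show that the product is necessary, apart from a logarithmic factor that we identify exactly.

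**Notation.** There are $n\ge2$ players, each with actions $\{0,\dots,m-1\}$, where $m\ge2$. For a pure profile $a$, $G(a)\in[0,1]^n$ is the payoff vector. For a distribution $\mu$ on pure profiles, $\mu(G\ne G')$ abbreviates $\Pr_{a\sim\mu}[G(a)\ne G'(a)]$. We take $0<\epsilon\le1$. The function $\log$ has base 2, $\|\cdot\|$ is the maximum norm, and $\mathrm{clip}(r)$ is the point of $[0,1]$ nearest to $r$.

### 1.1 Solution concepts and description length

A mixed profile is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if no player can gain more than $\epsilon$ by deviating. It is *well-supported* (an $\epsilon$-WSNE) if every action used with positive probability is within $\epsilon$ of a best response.

**Observation 1** *Every $\epsilon$-WSNE is an $\epsilon$-NE. In an $\epsilon$-NE, a player puts total probability at most $\epsilon/\beta$ on actions that are at least $\beta$ worse than a best response.*

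A class has *description length* $p\ge1$ if $|\mathcal G|\le2^p$. This is the only property of concise representations used in [7, Theorem 5]. The *query complexity* of a solution concept is the number of queries needed by the best algorithm, for the worst class with parameters $n,m,p$ and the worst target in that class. Our randomized algorithm succeeds with probability $9/10$, and our randomized lower bound applies to success probability $1/3$.

The lower bounds hold in the *standard range*

$$\epsilon\le10^{-4},\qquad p\ge16\log\frac{nm}{\epsilon},\qquad \log\frac{pm}{\epsilon}\le \frac{c_0\,n}{\log n},\tag{1}$$

where $c_0>0$ is a sufficiently small absolute constant. For large $n$ and $\epsilon\le 10^{-4}$, this includes every case in which $p\ge n$ and $p,m,1/\epsilon$ are polynomial in $n$.

To treat the two solution concepts together, we write

$$N=nm/\epsilon\ \text{ for $\epsilon$-WSNE},\qquad N=m/\epsilon\ \text{ for $\epsilon$-NE}.$$

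### 1.2 Related work

The closest result is the $O(nmp\log p/\epsilon)$ bound of [7], which builds on the halving algorithm of learning theory [11]. We know of no earlier lower bound that multiplies the description length by the cost of verification.

For unrestricted games, Hart and Nisan [8] proved an exponential lower bound for deterministic algorithms, even for approximate correlated equilibrium. For randomized algorithms and constant $\epsilon$, Babichenko [2] proved a $2^{\Omega(n)}$ bound for $\epsilon$-WSNE. Chen, Cheng and Tang [3] proved $2^{\Omega(n/\log n)}$ for $\epsilon$-NE, and Rubinstein [12] improved this to $2^{\Omega(n)}$. These Nash lower bounds descend from the hidden-path construction of Hirsch, Papadimitriou and Vavasis [10]. Such arguments charge about one query for each step of the path, so shortening the path gives a lower bound of order at most $p$.

We also use a hidden path, and Appendix A gives a self-contained variant of the construction of [10]. Replacing a player by a group of logarithmic size is an idea from [3]. Wang, Kong, Bai and Jin [13] hide a bonus at a single deviation from a default profile, in a lower bound for learning with noisy payoffs. Our locks use deviations of this kind.

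Foster, Foster, Golowich and Rakhlin [5] bound the sample complexity of equilibria in a known model class with stochastic feedback, in terms of a coefficient of the class. Our upper bounds borrow three ideas from learning theory. The first is to choose actions with probability inversely proportional to their payoff gaps [1, 6]. The second is to save a logarithmic factor over halving by asking informative queries first [9]. The third is to measure progress by the surviving *pairs* of hypotheses that are far apart [4].

### 1.3 Our results and techniques

In the standard range, we obtain the following query complexities.

| | Randomized | Deterministic |
|---|---|---|
| $\epsilon$-WSNE | $\Theta\Big(\dfrac{nmp}{\epsilon\log(nm/\epsilon)}\Big)$ | $\Theta\Big(\dfrac{nmp}{\epsilon}\Big)$, if $\log^2p\le nm$ |
| $\epsilon$-NE | $\Theta\Big(\dfrac{mp}{\epsilon\log(m/\epsilon)}\Big)$ | between $\Omega\Big(\dfrac{mp}{\epsilon}\Big)$ and $O\Big(\dfrac{mp\log p}{\epsilon}\Big)$ |

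Thus the bound of [7] can be improved by a factor of order $\log p\cdot\log(nm/\epsilon)$, and no further. For binary actions and constant $\epsilon$, the randomized complexity is $\Theta(np/\log n)$ for $\epsilon$-WSNE and $\Theta(p)$ for $\epsilon$-NE.

The main result is the randomized lower bound (Section 2.2). The game hides a path with about $p/\log N$ stages, and each stage is locked by one of $\Theta(N)$ possible passwords. A password consists of a deviation by one player and an outcome of $\Theta(1/\epsilon)$-sided dice, which are rolled by other players. A query sees the path only if it presents the right password.

In equilibrium, however, the players open the locks themselves. The dice show the right value with probability $\Theta(\epsilon)$. That is just enough to make the right deviation profitable and to push play along the path. Hence every approximate equilibrium lies at the end of the path, while an algorithm has to search for the passwords one after another.

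Section 3 treats deterministic algorithms. The difficulty there is that the estimated payoff of a deviation can drift slowly during a long verification. We show that few deviations can drift far, and we devote half of the query distribution to them.

## 2 Bounds for randomized algorithms

### 2.1 Upper bound

**Definition 1** *A solution concept is $(K,\delta)$-testable if for every game $g$ there are a mixed profile $\sigma$ and distributions $\mu_1,\dots,\mu_K$ on pure profiles, such that $\sigma$ is a solution of every game $G$ with $\mu_k(G\ne g)\le\delta$ for all $k$.*

**Proposition 1** *$\epsilon$-WSNE is $(nm,\epsilon/2)$-testable, and $\epsilon$-NE is $(1,\epsilon/(m+1))$-testable.*

**Proof.** For $\epsilon$-WSNE we follow [7]. Let $\sigma$ be an exact equilibrium of $g$, and use the $nm$ distributions $(j,\sigma_{-i})$. The expected payoff of every action differs by at most $\epsilon/2$ between $g$ and $G$.

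For $\epsilon$-NE, put $\delta=\epsilon/(m+1)$. Given a mixed profile, let $U_{ij}$ be the expected payoff in $g$ of action $j$ of player $i$. There is a unique $b_i>\max_jU_{ij}$ with $\sum_j\delta/(b_i-U_{ij})=1$, and it depends continuously on the profile. By Brouwer's theorem, some profile $\sigma$ satisfies

$$\sigma_i(j)=\frac{\delta}{b_i-U_{ij}}\quad\text{for all }i,j.$$

Take $\mu_1=\sigma$, and suppose that $\sigma(G\ne g)\le\delta$. In $G$, action $j$ pays player $i$ at most $U_{ij}+\delta/\sigma_i(j)=b_i$. Under $\sigma$, player $i$ earns exactly $b_i-m\delta$ in $g$, and hence at least $b_i-\epsilon$ in $G$. $\square$

The *version space* $V$ is the set of games in $\mathcal G$ that agree with all answers so far. Its *plurality game* assigns to each profile the payoff vector most common in $V$. Both of our algorithms use the following procedure.

> CLEAN$(\alpha)$: while there is a profile at which no payoff vector is shared by more than $(1-\alpha)|V|$ members of $V$, query it.

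**Observation 2** *Each query made by CLEAN$(\alpha)$ lowers $\ln|V|$ by at least $\alpha$. When it stops, at every profile fewer than $\alpha|V|$ members of $V$ disagree with the plurality game.*

> **RANDOMIZED SOLVE**
>
> Parameters: $\Gamma=K/\delta$, $\ \alpha=(\ln\Gamma)/\Gamma$, $\ T=\lceil20\,\Gamma p/\log\Gamma\rceil$.
>
> For $t=1,\dots,T$:
> 1. Run CLEAN$(\alpha)$, and let $g$ be the plurality game.
> 2. Let $\sigma^t,\mu_1,\dots,\mu_K$ be given for $g$ by Definition 1.
> 3. Query one profile drawn from $\frac1K\sum_k\mu_k$.
>
> Output $\sigma^t$ for a uniformly random $t$.

Figure 1: The randomized algorithm

**Theorem 1** *For every class of description length $p$, and for either solution concept, RANDOMIZED SOLVE finds a solution with probability at least $9/10$ using $O(Np/\log N)$ queries.*

**Proof.** By Proposition 1, $\Gamma=\Theta(N)$ and $\Gamma\ge3$. All calls to CLEAN together use at most $p\ln2/\alpha=\Gamma p/\log\Gamma$ queries, which gives the query bound.

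Call a round a *mistake* if the answer in step 3 disagrees with $g$. A mistake shrinks $V$ by a factor of more than $1/\alpha\ge\sqrt\Gamma$. So there are at most $2p/\log\Gamma$ mistakes. If $\sigma^t$ is not a solution of $G^*$, then round $t$ is a mistake with conditional probability more than $1/\Gamma$. The expected number of rounds in which $\sigma^t$ is not a solution is therefore at most $2\Gamma p/\log\Gamma\le T/10$. $\square$

### 2.2 Lower bound

The construction has three components: a guessing problem, a way for players to roll dice, and a labelling of the cube that guides play along a path.

**A guessing problem.** Let $W$ be an alphabet with $|W|\ge8$, and let $w=(w_1,\dots,w_L)$ be uniform in $W^L$. For $q\le0$, let $w_q$ be a fixed public symbol. Let $b$ be the least integer with $|W|^b\ge L^2|W|$, and define the *window* $\omega_q=(w_{q-b+1},\dots,w_q)$.

A *guess* is a pair $(q,z)$ with $1\le q\le L$ and $z\in W^b$. If $z=\omega_q$, the guess *hits at $q$*, and the answer is the whole prefix $(w_1,\dots,w_q)$. Otherwise the answer is "miss".

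**Lemma 1** *An algorithm that makes at most $T\le L|W|/16$ guesses hits at $L$ with probability less than $1/3$.*

**Proof.** We may assume that the algorithm is deterministic. The *frontier* $f$ is the largest index hit so far, initially 0. A hit at $q>f$ is an *advance*, and it is *long* if $q>f+b$.

Fix $f<L$, and consider a modified run in which every guess with $q>f$ is answered "miss". Its guesses depend only on $w_1,\dots,w_f$. The real run makes the same guesses, up to and including its first hit beyond $f$. For $q>f+b$, the window $\omega_q$ is uniform and independent of $w_1,\dots,w_f$. So a long advance from frontier $f$ has probability at most $T|W|^{-b}$. Summing over $f$, the probability of any long advance is at most $LT|W|^{-b}\le1/16$.

Now suppose that the algorithm hits at $L$ without a long advance. Then $w$ can be reconstructed from the set of times at which advances occur. To see this, replay the algorithm while maintaining $w_1,\dots,w_f$. Guesses with $q\le f$ can be answered from this prefix. Any other guess misses unless its time is in the set, and in that case $z$ contains $w_{f+1},\dots,w_q$.

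There are at most $L$ advances. With $\xi=8/|W|\le1$, the number of such strings $w$ is therefore at most

$$\sum_{j\le L}\binom Tj\le\xi^{-L}(1+\xi)^T\le|W|^L\Big(\frac{\sqrt e}{8}\Big)^L.$$

The success probability is at most $1/16+\sqrt e/8<1/3$. $\square$

**Dice.** Approximate equilibrium can force a small set of players to generate an almost uniform value.

**Lemma 2** *Let $H=2^h$ with $h\ge1$. There are payoffs for $2h\lceil\log2h\rceil$ players, depending only on those players' actions, and a function from their actions to $[H]$, with the following property. In every $\epsilon$-NE with $\epsilon\le1/8$, the function takes each value with probability between $1/(2H)$ and $2/H$.*

**Proof.** Read action 0 as $+1$ and every other action as $-1$. Pair up the players to play matching pennies with payoffs 0 and 1. If the two members of a pair have expectations $x$ and $y$, their regrets are $(|y|-xy)/2$ and $(|x|+xy)/2$. Adding these gives $|x|+|y|\le4\epsilon\le1/2$.

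Take one player from each pair, split these players into $h$ blocks of size $\lceil\log2h\rceil$, and multiply the signs within each block. This gives $h$ independent signs, each with expectation at most $1/(2h)$ in absolute value. Each outcome has probability between $(1-\frac1{2h})^h/H\ge1/(2H)$ and $(1+\frac1{2h})^h/H\le2/H$. $\square$

We call these players the *dice*, and the value of the function the *roll*.

**A labelling of the cube.** Let $v_0,\dots,v_\Lambda$ be distinct points of $\{0,1\}^\ell$, with $\Lambda\ge 4$, and put $d=2\ell+2$. A point $x\in[0,1]^d$ consists of two auxiliary coordinates and two *registers* in $[0,1]^\ell$, numbered 0 and 1. We say that $x$ *shows* $v_t$ if its register number $t\bmod2$ is within distance $1/4$ of $v_t$. Note that a register is within $1/4$ of at most one point of $\{0,1\}^\ell$. Let $B(x)$ be the set of points of $[0,1]^d$ within distance $\Delta=1/300$ of $x$.

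**Lemma 3** *There are labellings $\lambda,\lambda^0:[0,1]^d\to\{-1,+1\}^d$, where $\lambda^0$ depends only on $v_0$ and $v_1$, such that the following hold for every $x$.*

*(a) Either $\lambda=\lambda^0$ throughout $B(x)$, or there is a $t<\Lambda$ such that every point of $B(x)$ shows $v_t$.*

*(b) If $x$ shows $v_t$ with $t<\Lambda$, then $\lambda(x)$ is determined by $x$ and $v_0,\dots,v_{\min\{t+4,\Lambda\}}$.*

*(c) If $x$ does not show $v_\Lambda$, then there is a coordinate $j$ such that either $x_j<1$ and $\lambda_j=+1$ throughout $B(x)$, or $x_j>0$ and $\lambda_j=-1$ throughout $B(x)$.*

The proof is in Appendix A.

**The hard class.** Assume (1). Put $\nu=\lfloor n/4\rfloor$ for $\epsilon$-WSNE, and $\nu=1$ for $\epsilon$-NE. Let $H$ be the largest power of two with $\epsilon H\le1/200$, so that $H\ge32$. Define

$$W=[\nu]\times\{1,\dots,m-1\}\times[H],\qquad L=\Big\lfloor\frac p{\log|W|}\Big\rfloor,\qquad\Lambda=4L,\qquad\eta=\frac1{10H}.$$

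Then $|W|=\Theta(N)$ and $|W|\le N$, so $L=\Omega(p/\log N)$ and $L\ge1$. We define one game $G_w$ for each $w\in W^L$. The class thus has description length $p$.

For $0\le t\le\Lambda$, let $v_t\in\{0,1\}^\ell$ be a fixed binary encoding of the pair $(t,\omega_{\lfloor t/4\rfloor})$. Since $|W|^b<L^2|W|^2$, we can take $\ell=O(\log(pN))$. Let $\lambda,\lambda^0$ be given by Lemma 3. The points $v_0,v_1$, and hence $\lambda^0$, do not depend on $w$. For $t<\Lambda$, the *password* of $v_t$ is $w_{\lfloor t/4\rfloor+1}$.

There are three disjoint kinds of players.

- The *dice* produce a roll in $[H]$, as in Lemma 2.
- The *movers* form $d$ groups of $M$ players. Let $f_j(a)$ be the fraction of group $j$ that plays a nonzero action in $a$. The *position* $x(a)$ is given by $x_j(a)=\mathrm{clip}(2f_j(a)-\frac12)$.
- The *searchers* form two teams, numbered 0 and 1, with $\nu$ members each. A team *presents the key* $(i,j)$ if its member $i$ plays $j\neq0$ and all its other members play 0.

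For $c\in\{0,1\}$, *lock $c$ is open* at $a$ if there is a $t<\Lambda$ with $t\equiv c\pmod 2$ such that $x(a)$ shows $v_t$, team $c$ presents a key, and that key together with the roll is the password of $v_t$.

A searcher in team $c$ is paid $\eta$ for action 0. For any other action, the searcher is paid 1 if lock $c$ is open and 0 otherwise. A mover in group $j$ is paid $1/2$ for action 0. For any other action, the mover is paid $(1+Z_j(a))/2$, where

$$Z_j(a)=\begin{cases}\lambda_j(x(a))&\text{if some lock is open at }a,\\ \eta\,\lambda^0_j(x(a))&\text{otherwise.}\end{cases}$$

Any remaining players are always paid 0.

For a mixed profile $\sigma$, define its *centre* $\bar x$ by $\bar x_j=\mathrm{clip}(2\,\mathbb E_\sigma f_j-\frac12)$. By Hoeffding's inequality and a union bound, we can choose $M=O(\log d)$ so that

$$\Pr[x(a)\notin B(\bar x)]\le1/100\tag{2}$$

for every $\sigma$, even when one player deviates from $\sigma$. (A deviation changes $\mathbb E f_j$ by at most $1/M$.)

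The movers and dice number $O(\log(pN)\log\log(pN))$ in total. This is at most $n/2$ by (1), provided that $c_0$ is small; note that (1) then forces $n$ to be large. The searchers number at most $n/2$. So $n$ players suffice.

**Proposition 2** *If $\sigma$ is a solution of $G_w$, then its centre shows $v_\Lambda$.*

**Proof.** Write $B=B(\bar x)$. The dice, movers and searchers act independently. By Lemma 2, for any fixed actions of the movers and searchers, each lock is open with probability at most $2/H$.

*The searchers.* Suppose that every point of $B$ shows $v_t$, where $t<\Lambda$. Let $(i^*,j^*)$ be the key in the password of $v_t$. We claim that team $c=t\bmod2$ presents this key with probability at least $1/2$.

If member $i$ plays $j\ne0$ with $(i,j)\ne(i^*,j^*)$, then lock $c$ can be open only when $x(a)\notin B$. By (2), such an action earns at most $0.02/H$. Action 0 earns $0.1/H$, and the difference exceeds $\epsilon$. So in an $\epsilon$-WSNE, every teammate of $i^*$ plays 0 with probability 1. In the $\epsilon$-NE case, $i^*$ has no teammates.

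In both cases, action $j^*$ therefore earns $i^*$ at least $0.99/(2H)$. This is at least $0.39/H$ more than any other action earns. By Observation 1, $j^*$ is played with probability at least $1-\epsilon H/0.39\ge1/2$, which proves the claim.

*The movers.* Suppose that $\bar x$ does not show $v_\Lambda$. Let $j$ be the coordinate given by Lemma 3(c), and let $s\in\{-1,+1\}$ be the value of $\lambda_j$ on $B$. Let one mover in group $j$ play a nonzero action while all other players follow $\sigma$. We bound the expectation of $sZ_j$, conditioned on the actions of all the movers.

- If $x(a)\notin B$, some lock is open with probability at most $4/H$. The conditional expectation is at least $-4/H-\eta=-4.1/H$.
- If $x(a)\in B$ and $\lambda=\lambda^0$ on $B$, then $sZ_j\ge\eta=0.1/H$ always.
- If $x(a)\in B$ and the other alternative of Lemma 3(a) holds, then by the claim some lock is open with probability at least $1/(4H)$. The conditional expectation is at least $1/(4H)-\eta\ge0.1/H$.

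By (2), $\mathbb E[sZ_j]\ge(0.099-0.041)/H>1/(20H)$.

If $s=+1$, every mover in group $j$ thus finds action 0 worse than the nonzero actions by at least $1/(40H)$. Each of them plays 0 with probability at most $40\epsilon H\le1/5$, so $\bar x_j=1$. If $s=-1$, each of them likewise plays a nonzero action with probability at most $1/5$, so $\bar x_j=0$. Either conclusion contradicts Lemma 3(c). $\square$

**Proposition 3** *A payoff query to $G_w$ can be simulated with at most two guesses.*

**Proof.** Let $a$ be the queried profile. The position, the keys and the roll can be computed without knowing $w$. For each $c\in\{0,1\}$, check whether team $c$ presents a key, and whether register $c$ is within $1/4$ of the encoding of a pair $(t,z)$ with $t<\Lambda$ and $t\equiv c\pmod2$. If either check fails, lock $c$ is closed.

Otherwise, let $u\in W$ consist of the key and the roll, and put $q=\lfloor t/4\rfloor+1$. Guess that $\omega_q$ equals the last $b$ symbols of the string $zu$. If lock $c$ is open, this guess hits, so a miss shows that the lock is closed. A hit reveals $w_1,\dots,w_q$. This prefix determines whether the lock is open, and it determines $v_0,\dots,v_{\min\{t+4,\Lambda\}}$. If the lock is open, Lemma 3(b) then gives $\lambda(x(a))$.

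We now know which locks are open, and we know $\lambda(x(a))$ if either is. Since $\lambda^0$ is public, this determines all payoffs. $\square$

**Theorem 2** *In the standard range (1), for either solution concept, there is a class of description length $p$ on which every algorithm with success probability at least $1/3$ makes $\Omega(Np/\log N)$ queries.*

**Proof.** Run a $Q$-query algorithm on $G_w$ for uniform $w$, answering its queries by Proposition 3. If it succeeds, then by Proposition 2 its output determines $v_\Lambda$, which encodes $\omega_L$. One further guess then hits at $L$. Lemma 1 gives $2Q+1>L|W|/16$. Since $L|W|\ge32$, we get $Q>L|W|/64=\Omega(Np/\log N)$. $\square$

**Corollary 1** *In the standard range, the randomized query complexity is $\Theta\big(\frac{nmp}{\epsilon\log(nm/\epsilon)}\big)$ for $\epsilon$-WSNE and $\Theta\big(\frac{mp}{\epsilon\log(m/\epsilon)}\big)$ for $\epsilon$-NE.*

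## 3 Bounds for deterministic algorithms

### 3.1 Lower bound

A deterministic algorithm cannot save the factor $\log N$. Here no path is needed, because a single verification can already take $\Omega(Np)$ queries.

**Theorem 3** *In the standard range (1), for either solution concept, there is a class of description length $p$ on which every deterministic algorithm makes $\Omega(Np)$ queries.*

**Proof.** Let $H$ now be the least power of two with $H\ge p/\epsilon$. Put $q=\lfloor p/(1000\epsilon)\rfloor$ and $s=\lceil20\epsilon H\rceil\le21\epsilon H$. We first find a family $\mathcal F$ of at most $\lceil2^{p/2}\rceil$ subsets of $[H]$, each of size $s$, such that every set of $q$ points is disjoint from some member of $\mathcal F$.

Since $q\le H/2$, a random set of size $s$ avoids $q$ given points with probability

$$\prod_{i=0}^{q-1}\Big(1-\frac s{H-i}\Big)\ge(1-42\epsilon)^q\ge e^{-84\epsilon q}\ge2^{-p/8}.$$

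So $\lceil2^{p/2}\rceil$ independent random sets fail with probability at most $H^q\exp(-2^{3p/8})$. By (1) we have $\epsilon^{-2}\le2^{p/8}$ and $p>200$, and hence $q\ln H\le(p/\epsilon)^2<2^{3p/8}$. The failure probability is less than 1, so $\mathcal F$ exists.

Each game has dice with roll in $[H]$ and one team of $\nu$ searchers, with $\nu$ as before. Other players are paid 0. By (1), $n$ players suffice. In the game $G_0$, a searcher is paid $3\epsilon$ for action 0 and nothing for other actions. For each key $(i,j)$ and each $A\in\mathcal F$, the game $G_{i,j,A}$ differs from $G_0$ in one respect: searcher $i$ is paid 1 when the team presents $(i,j)$ and the roll lies in $A$. There are at most $1+nm|\mathcal F|\le2^p$ games.

Suppose that an algorithm makes fewer than $\nu(m-1)q$ queries on $G_0$ and outputs a solution $\sigma$. Some key $(i,j)$ is presented in fewer than $q$ of the queries. Choose $A\in\mathcal F$ avoiding the rolls of those queries. Then the algorithm also outputs $\sigma$ on $G_{i,j,A}$.

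Since $\sigma$ solves $G_0$, searcher $i$ plays 0 with probability at least $2/3$. Teammates of $i$ exist only in the well-supported case, and there they play 0 with probability 1. In $G_{i,j,A}$, action $j$ therefore earns at least $s/(2H)\ge10\epsilon$. The regret of $i$ is at least $\frac23\cdot7\epsilon>\epsilon$, so the algorithm fails on this game. Hence $\nu(m-1)q=\Omega(Np)$ queries are necessary. $\square$

### 3.2 Upper bound

The following lemma takes the place of random sampling.

**Lemma 4** *Given a version space $V$, a distribution $\mu$ and an integer $q$, one can deterministically make $q$ queries so that the resulting version space $V'$ satisfies*

$$\sum_{G,G'\in V'}\exp\big(q\,\mu(G\ne G')\big)\le|V|^2.$$

**Proof.** We use induction on $q$; the case $q=0$ is trivial. Suppose that the bound holds after $q$ queries. Write $\rho=\mu(G\ne G')$ for a pair $G,G'\in V'$. For a profile $a$, let $\Phi(a)$ be the sum of $e^{(q+1)\rho}$ over the pairs that agree at $a$. Then

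$$\mathbb E_{a\sim\mu}\Phi(a)=\sum_{G,G'\in V'}e^{q\rho}e^{\rho}(1-\rho)\le|V|^2.$$

Query a profile that minimizes $\Phi$. Whatever the answer, all surviving pairs agree there. $\square$

In Figure 2, $e_r(k)$ denotes the average of $\mu_k(G\ne g)$ over $G\in V_r$.

> **DETERMINISTIC SOLVE**
>
> Parameters: $R=\lceil\log2p\rceil$, $\ 1/\alpha=\lceil(64K+24R\sqrt K)/\delta\rceil$.
>
> 1. Run CLEAN$(\alpha)$. Let $V_0$ be the version space and $g$ its plurality game. Let $\sigma,\mu_1,\dots,\mu_K$ be given for $g$ by Definition 1.
> 2. For $r=1,\dots,R$:
>    - Let $S_r=\{k: e_j(k)>\delta/4\text{ for some }j<r\}$.
>    - Let $\pi_r$ be the average of the uniform distributions on $[K]$ and on $S_r$. If $S_r$ is empty, let $\pi_r$ be uniform on $[K]$.
>    - Apply Lemma 4 with $\mu=\sum_k\pi_r(k)\mu_k$ and $q=2^r/\alpha$, obtaining $V_r$.
>    - If $|V_r|<e^{-2^r}|V_0|$, return to step 1, keeping all answers.
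> 3. Output $\sigma$.

Figure 2: The deterministic algorithm

**Theorem 4** *For every class of description length $p$ and every $(K,\delta)$-testable solution concept with $\delta\le1$, DETERMINISTIC SOLVE finds a solution using $O\big((K+\sqrt K\log2p)\,p/\delta\big)$ queries.*

**Proof.** We first count queries. All calls to CLEAN together use at most $p/\alpha$. A pass through step 2 that is abandoned at iteration $r$ uses fewer than $2^{r+1}/\alpha$ queries and lowers $\ln|V|$ by more than $2^r$. So the abandoned passes use at most $2p/\alpha$ queries in total. The completed pass uses fewer than $2^{R+1}/\alpha\le8p/\alpha$.

For correctness, consider the completed pass, and put $V_{R+1}=\{G^*\}$. Then

$$|V_r|\ge e^{-2^r}|V_0|\qquad\text{for }1\le r\le R+1,\tag{3}$$

where the last case follows from $|V_0|\le2^p$. By Definition 1, it suffices to show that $e_{R+1}(k)\le\delta$ for every $k$.

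Observation 2 gives $e_0(k)\le\alpha$, so (3) gives $e_1(k)\le e^2\alpha\le\delta/8$. For $1\le r\le R$, let $D_r(k)$ be the average of $\mu_k(G\ne G')$ over $(G,G')\in V_r\times V_{r+1}$. By the triangle inequality,

$$e_{r+1}(k)\le e_r(k)+D_r(k).\tag{4}$$

Since $V_{r+1}\subseteq V_r$, Jensen's inequality, Lemma 4 and (3) give

$$\frac{2^r}{\alpha}\sum_k\pi_r(k)D_r(k)\le\ln\frac{|V_{r-1}|^2}{|V_r||V_{r+1}|}\le3\cdot2^r.$$

By the choice of $\pi_r$, it follows that

$$\sum_kD_r(k)\le6K\alpha\le\frac\delta8,\qquad\text{and}\qquad D_r(k)\le6\alpha|S_r|\ \text{ for }k\in S_r.\tag{5}$$

By (4), every $k\in S_r$ satisfies $\sum_{j=1}^RD_j(k)>\delta/8$. The first part of (5) therefore gives $|S_r|\le48KR\alpha/\delta$. For $k\in S_r$, the second part then gives

$$D_r(k)\le288KR\alpha^2/\delta\le\delta/(2R).$$

Now fix $k$, and let $j$ be the first index with $e_j(k)>\delta/4$. If there is none, we are done. Otherwise $j\ge2$, and $e_j(k)\le3\delta/8$ by (4) and (5). The next step, if there is one, adds at most $\delta/8$. At every later step $r$ we have $k\in S_r$, so those steps add at most $\delta/2$ altogether. Hence $e_{R+1}(k)\le\delta$. $\square$

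Combining Proposition 1 with Theorems 3 and 4 gives the following.

**Corollary 2** *In the standard range, the deterministic query complexity of $\epsilon$-WSNE is $\Theta(nmp/\epsilon)$, provided that $\log^2p\le nm$. In the standard range, that of $\epsilon$-NE lies between $\Omega(mp/\epsilon)$ and $O(mp\log p/\epsilon)$.*

## 4 Further work

A factor of $\log p$ remains between our deterministic bounds for $\epsilon$-NE. Our lower bounds also need many players and small $\epsilon$. In particular, they do not cover concisely represented bimatrix games.

The bounds concern the worst class of a given size. Natural classes, such as graphical games, can be much easier. It would be interesting to know whether some familiar representation also forces the description length and the cost of verification to multiply.

## A Proof of Lemma 3

Write $x=(\theta,y)$. We call $\theta\in[0,1]$ the *control*. The point $y\in[0,1]^{2\ell+1}$ consists of a *height* coordinate and the two registers. The labelling will raise the control near a path and lower it elsewhere. A high control sends $y$ forward along the path, and a control of zero sends it back to the start.

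**The path.** For $1\le t\le\Lambda$, let $P_t$ have height 0, with $v_t$ in register $t\bmod2$ and $v_{t-1}$ in the other register. Let $P_0$ be $P_1$ with its height changed to 1. Let $\gamma$ be the piecewise linear path with $\gamma(t)=P_t$, extended to be constant below 0 and above $\Lambda$. It is 1-Lipschitz.

For $0\le t<\Lambda$, *leg $t$* is $\gamma[t,t+1]$. Along this leg, register $t\bmod2$ equals $v_t$. Moreover:

$$\text{on every leg }t'\ge t+2,\text{ register }t\bmod2\text{ is at distance at least }1/2\text{ from }v_t.\tag{6}$$

Indeed, that register either equals $v_{t'}$ or lies on the segment from $v_{t'-1}$ to $v_{t'+1}$, the latter only when $t'\ge t+3$. In both cases it is within $1/2$ of a vertex other than $v_t$.

It follows that for $\tau,\tau'\in[0,\Lambda]$,

$$|\tau-\tau'|\ge1\ \Longrightarrow\ \|\gamma(\tau)-\gamma(\tau')\|\ge1/2.\tag{7}$$

For legs whose indices differ by at least 2, this follows from (6). For the other cases, note that each leg is traversed at unit speed, and that adjacent legs move disjoint sets of coordinates.

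**Locating a point on the path.** Let $\rho(y)$ be the distance from $y$ to the path, and define

$$s(y)=\sum_{r=0}^{\Lambda}\mathrm{clip}\big(8\,\mathrm{dist}(y,\gamma[0,r])-1\big).$$

Suppose that $\|y-\gamma(\tau)\|\le1/8$, where $\tau\in[0,\Lambda]$. The terms with $r\ge\tau$ are 0. By (7), the terms with $r\le\tau-1$ are 1. At most one term remains. Hence

$$\lfloor\tau\rfloor\le s(y)\le\lceil\tau\rceil,\quad\text{and $s$ is 8-Lipschitz on the ball of radius $1/8$ about }\gamma(\tau).\tag{8}$$

**The labelling.** Writing $s=s(y)$, define the *target*

$$z(x)=\begin{cases}P_0&\text{if }\rho(y)>1/8,\\(1-5\theta)P_0+5\theta\,\gamma(s-2)&\text{if }\rho(y)\le1/8\text{ and }\theta\le1/5,\\ \gamma(s+5\theta-3)&\text{if }\rho(y)\le1/8\text{ and }\theta\ge1/5.\end{cases}$$

The last two expressions agree at $\theta=1/5$. Together they are 1-Lipschitz in $s$ and 5-Lipschitz in $\theta$.

Under $\lambda$, the control has label $+1$ if $\rho(y)\le1/16$ and $-1$ otherwise. Coordinate $y_j$ has label $+1$ if $z_j(x)\ge y_j$ and $-1$ otherwise. Under $\lambda^0$, the control always has label $-1$, and the other coordinates are labelled using the target $P_0$. Thus $\lambda=\lambda^0$ wherever $\rho>1/8$.

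**Part (a).** If $\rho(y)>1/8+\Delta$, then $\lambda=\lambda^0$ on $B(x)$. Otherwise $y$ is within $1/8+\Delta$ of some leg $t$. Since $1/8+2\Delta\le1/4$, every point of $B(x)$ then shows $v_t$.

**Part (b).** If $x$ shows $v_t$, then by (6), $y$ is at distance at least $1/4$ from every leg $t'\ge t+2$. So the restriction of $\gamma$ to $[0,t+2]$ determines whether $\rho(y)\le1/8$. If not, then $\lambda(x)=\lambda^0(x)$. If so, this restriction also determines $\rho(y)$ and $s(y)$, and $s(y)\le t+2$. The target then depends only on $\gamma$ up to parameter $t+4$, which is determined by $v_0,\dots,v_{\min\{t+4,\Lambda\}}$.

**Part (c).** Put $F(x)=z(x)-y$. It suffices to show that either the control is a suitable coordinate, or

$$\|F(x)\|\ge1/16-\Delta\quad\text{and}\quad\|F(x')-F(x)\|\le14\Delta\ \text{ for all }x'\in B(x).\tag{9}$$

Indeed, $14\Delta<1/16-\Delta$, so (9) gives a coordinate $j$ in which $F$ has a constant nonzero sign on $B(x)$. Since $z_j\in[0,1]$, a positive sign implies $y_j<1$ and a negative sign implies $y_j>0$.

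*Case 1: $\rho(y)>1/16+\Delta$.* The control has label $-1$ throughout $B(x)$, so we are done unless $\theta=0$. If $\theta=0$, then $z(x)=P_0$, so $\|F(x)\|\ge\rho(y)$. Also $z$ is within $5\Delta$ of $P_0$ throughout $B(x)$. This gives (9).

In the remaining cases, let $\gamma(\tau)$, with $\tau\in[0,\Lambda]$, be a point of the path nearest to $y$. The $y$-part of every point of $B(x)$ is within $1/16+2\Delta\le1/8$ of $\gamma(\tau)$. By (8), $\|F(x')-F(x)\|\le8\Delta+5\Delta+\Delta$ for $x'\in B(x)$. So only the first inequality of (9) needs proof.

*Case 2: $\rho(y)<1/16-\Delta$.* The control has label $+1$ throughout $B(x)$, so we are done unless $\theta=1$. If $\theta=1$, then $z(x)=\gamma(s+2)$, and $s+2\ge\tau+1$ by (8). When $\tau\le\Lambda-1$, (7) gives $\|F(x)\|\ge1/2-1/16$. Otherwise $z(x)=P_\Lambda$, and $\|F(x)\|>1/4$ because $x$ does not show $v_\Lambda$.

*Case 3: $|\rho(y)-1/16|\le\Delta$.* If $\theta\ge1/5$ or $s\le3$, then $z(x)$ lies on the path. Hence $\|F(x)\|\ge\rho(y)\ge1/16-\Delta$.

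Otherwise $\theta<1/5$ and $1<s-2\le\tau-1$. The points $\gamma(s-2)$ and $\gamma(\tau)$ then both have height 0, and by (7) they are at least $1/2$ apart. The target has height $\xi=1-5\theta$ and is within $\xi$ of $\gamma(s-2)$. Therefore

$$\|z(x)-\gamma(\tau)\|\ge\max\{\xi,\ 1/2-\xi\}\ge1/4,$$

and so $\|F(x)\|\ge1/8$. $\square$
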